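\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Policy Iteration Is Fast with One Reset State\\ but Can Be Slow with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many stochastic control problems, such as the management of a household water tank, return the system to a reset state at bounded intervals. Special algorithms for them have been motivated by the concern that policy iteration is slow when the discount factor $\gamma$ is near 1. For finite problems with one reset state, known results imply that Howard's policy iteration is strongly polynomial. We prove that this fails with two. For every $\gamma$ close enough to 1, we construct a problem with two reset states and $O(\log^2\frac1{1-\gamma})$ states in all on which the algorithm needs $\Omega(\frac1{1-\gamma})$ iterations to reach half of the optimal value. The general upper bound for the algorithm is therefore tight on these instances up to logarithmic factors. Deciding whether it ever uses a given action is PSPACE-complete with two reset states. We also give a remedy. If the improvement step is a backward sweep, then with $d$ reset states and rewards in $[-1,1]$ an $\epsilon$-optimal policy is found in $\big(O(\log\frac{2d}{(1-\gamma)\epsilon})\big)^d$ iterations, however many other states and actions there are.
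\end{abstract}

\section{INTRODUCTION}

A household with an intermittent water supply must empty its storage tank every few days. Mintz, Shen, and Aswani \cite{mintz} modeled this as a \emph{reset control} problem, in which the system is returned to a single known state at least once every $k$ steps. Because value and policy iteration can be slow when the discount factor $\gamma$ is near 1, they proposed Binary Dynamic Search (BiDS), which bisects on the value of the reset state. Lee et al.\ \cite{lee} use BiDS for inventory management, for the same reason. Small changes to the model produce several reset states. For instance, emptying a tank does not change whether the season is wet or dry.

In this paper, we determine when resets protect policy iteration from the discount factor. Write $\Lambda=1/(1-\gamma)$ for the effective horizon. With one reset state, a known transformation shows that Howard's policy iteration behaves as if the horizon were $k$. Our main result is that a second reset state can remove this protection entirely: the algorithm may need $\Omega(\Lambda)$ iterations on a problem with only $O(\log^2\Lambda)$ states. Its worst case is thus superpolynomial even if deleting two states leaves an acyclic transition graph. The same construction can simulate any polynomial-space computation.

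Our second contribution is a bound for a variant that avoids the difficulty. The variant improves the policy with the backward recursion used inside BiDS. For any fixed number of reset states, it reaches accuracy $\epsilon$ in a number of iterations that is polylogarithmic in $\Lambda/\epsilon$.

\subsection{Upper Bounds for Policy Iteration}

Ye \cite{ye} proved that Howard's algorithm \cite{howard} is strongly polynomial for fixed $\gamma$. Hansen, Miltersen, and Zwick \cite{hmz} and Scherrer \cite{scherrer} improved the bound to $O(m\Lambda\log 2\Lambda)$ iterations, where $m$ counts state-action pairs. Madani \cite{madani} proved a polynomial bound for problems whose cycles share a state. For the average-reward criterion, Feinberg and Huang \cite{feinberg} and Akian and Gaubert \cite{akian} obtained strongly polynomial bounds when one state is revisited quickly. Our lower bound shows that a single such state cannot be replaced by a pair. It also shows that the exponent of $\Lambda$ in the general bound cannot be reduced, even at the cost of a higher power of $m$.

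\subsection{Lower Bounds for Policy Iteration}

Building on Friedmann's games \cite{friedmann}, Fearnley \cite{fearnley} proved an exponential lower bound for Howard's algorithm, and Hollanders, Delvenne, and Jungers \cite{hollanders} extended it to discounted problems. These examples store each bit of a counter in its own cycle, so they require an unbounded number of reset states. We store the whole counter in the value of one state. Fearnley and Savani proved PSPACE-completeness results for Dantzig's switching rule \cite{fs1} and for strategy improvement in games \cite{fs2}.

Three of our ingredients have precedents. Our delay lines are relatives of the deceleration lanes in \cite{friedmann,fearnley}. We extract bits by repeated folding, as in the sawtooth functions of \cite{telgarsky}. Arithmetic programs are simulated by maximization and averaging in \cite{balaji}.

\subsection{Fixed Points in Low Dimension}

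Policy iteration is a form of Newton's method \cite{pb}, and the variant we study is Newton's method for the values at the reset states. The method is classical, and our contribution is its iteration bound. The proof extends Radzik's one-dimensional argument \cite{radzik}, which tracks the product of a residual and a slope. Other algorithms also depend only polylogarithmically on $\Lambda$, including linear programming and general methods for contractions \cite{shellman,soleymani}. Algorithms for games whose cycles meet a few vertices are given in \cite{auger}. Our results concern policy iteration itself.

\subsection{Outline}

Section \ref{sec:model} describes the model and treats one reset state. Section \ref{sec:two} builds the problems with two reset states and proves the lower bounds. Section \ref{sec:sweep} analyzes policy iteration with backward sweeps.

\section{Description of Reset Control Model}
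\label{sec:model}

We begin by defining reset problems and Howard's algorithm. We then explain why the algorithm is fast with one reset state.

\subsection{Problems with Several Reset States}

Consider a Markov decision process with a finite state set $X$, finitely many actions, transition probabilities $P(x'|x,u)$, rewards $r(x,u)\in[-1,1]$, and discount factor $\gamma\in(0,1)$. We maximize the expected discounted reward. Let $V^\pi$ be the value of a deterministic stationary policy $\pi$, and let $V^*$ be the optimal value. The policy is \emph{$\epsilon$-optimal} if $V^\pi\geq V^*-\epsilon$ at every state.

The process is a \emph{$(d,k)$-reset problem} if there is a set $Z$ of $d$ \emph{reset states} such that, from any initial state and under any actions, the process is in $Z$ at one of the times $1,\ldots,k$. In particular, $Z$ meets every cycle of the transition graph. The finite version of the model in \cite{mintz} has $d=1$. To see this, record its state just after the reset decision, and let an action specify both the control and the rule for the next reset decision.

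Given $\pi_t$, \emph{Howard's algorithm} computes $V^{\pi_t}$ and chooses
\begin{equation}
\pi_{t+1}(x)\in\arg\max_u\Big\{r(x,u)+\gamma\sum_{x'}P(x'|x,u)V^{\pi_t}(x')\Big\}
\end{equation}
at every state. It keeps the current action if that action is a maximizer, and it stops when nothing changes. Other ties may be broken arbitrarily. The error $\|V^*-V^{\pi_t}\|_\infty$ contracts by a factor $\gamma$ per iteration \cite{puterman}, and there are $O(m\Lambda\log2\Lambda)$ iterations in all \cite{scherrer}.

\subsection{One Reset State}

The next result is the transformation of Akian and Gaubert \cite{akian}, written for discounted problems. We include it for comparison.

\begin{proposition}
\label{prop:one}
On a $(1,k)$-reset problem, Howard's algorithm stops within $O(mk\log 2k)$ iterations. For $\epsilon\in(0,1]$, it is $\epsilon$-optimal after $O(k\log(2k\Lambda/\epsilon))$ iterations.
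\end{proposition}

\begin{proof}
Let $\zeta$ be the reset state. Let $\ell(x)\leq k$ be the largest possible value of the first positive time at which the process started at $x$ visits $\zeta$. Define
\begin{align*}
\tilde V(x)&=(1-\gamma)V(\zeta)+\big(V(x)-V(\zeta)\big)/\ell(x),\\
\tilde P(x'|x,u)&=\gamma P(x'|x,u)\,\ell(x')/\ell(x)\quad\text{for }x'\neq\zeta.
\end{align*}
Every successor $x'\neq\zeta$ has $\ell(x')\leq\ell(x)-1$. So we can choose $\tilde P(\zeta|x,u)\geq0$ to make the row sum equal to $1-1/\ell(x)$. Substitution gives, for every $V$, $x$, and $u$,
\[
\frac{r+\gamma PV-V(x)}{\ell(x)}=\frac{r}{\ell(x)}+\tilde P\tilde V-\tilde V(x).
\]
Hence the algorithm visits the same policies as on the problem with rewards $r/\ell$ and discounted transitions $\tilde P$. After adding an absorbing state, that problem has discount factor $1-1/k$. This gives the first bound. The error in $\tilde V$ after $t$ iterations is at most $2k(1-1/k)^t$, and the error in $V$ is at most $\Lambda+2k$ times as large. This gives the second.
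\end{proof}

\section{Policy Iteration with Two Reset States}
\label{sec:two}

In this section, we construct problems in which two reset states repeatedly overtake each other. Each has a loop whose value is set by $n$ binary switches. The trailing state reads the leader's value $40j$, sets its own switches to $j+1$, and takes the lead. Turning on every switch would be far better. However, Howard's algorithm judges a switch by the current actions of the states behind it, and we keep those actions out of date.

\subsection{Circuits}

It is convenient to collect the discounting in one place. A \emph{circuit} has two reset states $A,B$, an acyclic set of \emph{inner states}, and four \emph{exits} $A,B,A',B'$. Each action of an inner or reset state has a reward and a distribution over inner states and exits. Given values $W$, let $Q(x,u)$ be the reward plus the expected value of the successor. For $\beta\in(0,1)$, the value $W$ of a policy $\pi$ is defined by
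\begin{equation}
\label{eq:circuit}
\begin{aligned}
W(x)&=Q(x,\pi(x))&&\text{for inner }x,\\
W(z)&=\beta Q(z,\pi(z))&&\text{for }z\in\{A,B\},\\
W(z')&=\beta W(z)&&\text{for }z\in\{A,B\}.
\end{aligned}
\end{equation}
On a circuit, Howard's algorithm maximizes $Q$ at every state.

\begin{lemma}
\label{lem:circuit}
Suppose every path of inner states has fewer than $h$ states, and let $\beta=\gamma^h$. By adding states with one action and rescaling rewards, the circuit can be made into a $(2,2h)$-reset problem with discount factor $\gamma$ on which Howard's algorithm makes the same choices.
\end{lemma}

\begin{proof}
Give exits height $0$, and give each inner state a height one greater than that of its highest successor. Give $A$ and $B$ height $h$ as sources of transitions. Insert waiting states with zero reward so that a transition from height $\ell$ to height $\ell'$ takes $\ell-\ell'$ steps. Transitions with the same target can share one chain of waiting states. Let $z'$ lead to $z$ in $h$ steps, and multiply rewards at height $\ell$ by $\gamma^\ell$.

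The value of a policy is then $\gamma^\ell W(x)$ at an inner state of height $\ell$, and $W(z)$ at a reset state. The quantities compared at height $\ell$ are $\gamma^\ell Q(x,u)$, so the maximizers are unchanged. Finally, divide all rewards by a common constant to put them in $[-1,1]$.
\end{proof}

\subsection{Design of the Circuit}

Fix integers $n\geq3$ and $D\geq1$, and put
\[
J=2^n-1,\quad U=40\cdot2^n,\quad T=D+6,\quad h=2T.
\]
Let $\beta=\gamma^h$ and $\eta=1/\beta-1$. We assume that
\begin{equation}
\label{eq:gamma}
\Lambda\geq 20hU=1600\,T\,2^n.
\end{equation}
Then $\beta\geq1-1/(20U)$, and so $\eta U\leq1/10$. Bits are indexed by $i=0,\ldots,n-1$, starting with the least significant.

The circuit has a side $A$ and a side $B$. We describe side $A$. Side $B$ is a separate copy with the letters $A$ and $B$ exchanged.

The side contains a \emph{decoder of depth $D$}. This is a set of inner states whose successors lie in the set or in $\{B,B'\}$, with marked states $E_i^+,E_i^-$ for each bit. Each path in it has at most $D$ states, and the absolute rewards along the path sum to at most $1/10$. Its \emph{settled values at $j$} are found by setting $W(B)=40j$ and $W(B')=40\beta j$ and maximizing backward. It \emph{outputs $j'$ at $j$}, for $j'\in\{0,\ldots,J\}$, if the settled difference $W(E_i^+)-W(E_i^-)$ is positive for each one bit of $j'$ and negative for each zero bit. We build decoders in Sect.~\ref{sec:decoders}.

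We write an action as the formula for its $Q$-value. For example, $\frac12x+\frac12B-4$ has reward $-4$ and moves to $x$ or $B$ with equal probability. The remaining inner states have two actions each, separated by a bar:
\begin{align*}
q_0&:\ A\ \mid\ B-32\\
q_l&:\ q_{l-1}\ \mid\ A-12-1/l\qquad(1\leq l\leq D)\\
c_i&:\ \tfrac12E_i^++\tfrac12A-6\ \mid\ \tfrac12E_i^-+\tfrac12B'-8\beta-6\\
g_{i,0}&:\ A\ \mid\ c_i\\
g_{i,l}&:\ g_{i,l-1}\ \mid\ A-4-1/l\qquad(1\leq l\leq T+2)\\
s_i&:\ A\ \mid\ g_{i,T+2}+2\eta U.
\end{align*}
The states $q_l$ form the \emph{clock}, and the states $g_{i,l}$ form \emph{line $i$}. The \emph{switch} $s_i$ is \emph{on} if it uses its second action. The reset state $A$ has three actions:
\begin{align*}
\text{hold}&:\ B-16\\
\text{approach}&:\ \tfrac12q_D+\tfrac12B-4\\
\text{loop}&:\ \tfrac12q_D+2^{-n-1}A+\textstyle\sum_i2^{i-n-1}s_i.
\end{align*}
A path contains at most $D+T+5<h$ inner states, so Lemma \ref{lem:circuit} applies. Dividing by $32$ normalizes the rewards.

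\subsection{Analysis of One Round}

For a given policy, write $a=W(A)$, $b=W(B)$, and $y=b-a$. On side $A$, put $w(x)=W(x)-a$, and say that an action is \emph{worth} $Q-a$. By (\ref{eq:circuit}), the current action at $A$ is always worth $\eta a$.

Suppose $0\leq b\leq U$. Under any policy, each decoder state on side $A$ has value within $1/10+(1-\beta)U\leq1/5$ of $b$. It follows that the two actions of $c_i$ are worth
\begin{equation}
\label{eq:comp}
y/2-6\quad\text{and}\quad y-14,
\end{equation}
respectively, with errors of at most $1/5$.

The clock and the lines have a common form. Each is a chain $x_0,\ldots,x_K$ in which $x_l$, for $l\geq1$, either \emph{passes} to $x_{l-1}$ or takes a \emph{bypass} worth $-\theta-1/l$. Here $\theta=12$ for the clock and $\theta=4$ for a line. The chain is in \emph{position} $p\geq1$ if $x_l$ passes exactly when $l<p$. It is \emph{open} if $p>K$. Note that $w(x_K)=w(x_0)$ when the chain is open, and $w(x_K)<-\theta$ in every other position.

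\begin{lemma}
\label{lem:chain}
If a chain is open and $w(x_0)<-\theta-1$, then its next position is $1$. If it is in position $p$ and $w(x_0)>-\theta$, then its next position is $p+1$.
\end{lemma}

\begin{proof}
In the first case every pass is worth $w(x_0)$, which is less than every bypass. In the second case, passing is worth $w(x_0)>-\theta$ for $l\leq p$, so it is chosen. For $l>p$ it is worth $-\theta-1/(l-1)$, which is less than the bypass.
\end{proof}

We say that a side \emph{displays} $j$ if:
\begin{itemize}
\item its reset state loops and its clock is open;
\item $q_0$ and all $g_{i,0}$ use their first actions;
\item $s_i$ is on exactly for the one bits of $j$, and the lines of those bits are open.
\end{itemize}
If side $A$ displays $j$, its loop is worth $2^{-n-1}j\cdot2\eta U=40\eta j$. Hence $a=40j$.

\begin{lemma}
\label{lem:leader}
Suppose a side displays $j\geq1$, the line of each zero bit is in a position at most $T+2$, and the other reset state has value in $[0,40j]$. Then after one iteration the side still displays $j$, and each of its lines has advanced by one position.
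\end{lemma}

\begin{proof}
By symmetry, consider side $A$, so that $y\leq0$. The second action of $q_0$ has negative worth, and by (\ref{eq:comp}) so does that of each $g_{i,0}$. These states keep their first actions. They have $w=0$, so Lemma \ref{lem:chain} advances all chains. Turning $s_i$ on is worth $2\eta U>0$ for a one bit and less than $-4+1/5$ for a zero bit, so no switch changes. The loop is worth $\eta a>0$, while the other two actions at $A$ have negative worth.
\end{proof}

A policy has \emph{type $(j^-,j)$ with leader $B$} if side $A$ displays $j^-$ with all lines open, and side $B$ displays $j$ with the line of each zero bit in position $3$. The actions in the decoders and at the states $c_i$ are arbitrary. Types with leader $A$ are defined symmetrically.

\begin{proposition}
\label{prop:round}
Let $1\leq j^-<j\leq j'\leq J$, and suppose the decoder outputs $j'$ at $j$. In $T$ iterations, Howard's algorithm takes any policy of type $(j^-,j)$ to a policy of type $(j,j')$ with the opposite leader. Until then, both reset states have value at most $40j$. A line on the trailing side uses a bypass during this round if and only if its bit in $j'$ is zero.
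\end{proposition}

\begin{proof}
Let $B$ lead, and count time $t$ from the given policy. We follow both sides by induction on $t$. The analysis below gives $0<a<40j$ for $t<T$. At those times the zero-bit lines of side $B$ are in position $3+t\leq T+2$, so Lemma \ref{lem:leader} applies. Thus side $B$ displays $j$ through time $T$, when all its lines are open. In particular $b=40j$ throughout, and it remains to follow side $A$.

\emph{Time $0$.} Here $y\geq40$. Hold, approach, and loop are worth $y-16$, $y/2-4$, and $\eta a\leq1/10$, so $A$ chooses to hold. The state $q_0$ chooses its second action, as does each $g_{i,0}$ by (\ref{eq:comp}). All chains stay open by Lemma \ref{lem:chain}.

\emph{Times $1,\ldots,D+2$.} While $A$ holds, we have
\begin{equation}
\label{eq:hold}
a=\beta(b-16),\qquad y=16+\eta a.
\end{equation}
By (\ref{eq:comp}), both actions of $c_i$ are worth between $1$ and $3$. So $g_{i,0}$ keeps its action, line $i$ stays open, and $w(s_i)<4$. Hence the loop is worth less than $w(q_D)/2+2$. Approach is worth between $w(q_D)/2+4$ and $w(q_D)/2+5$.

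At time $1$ we have $w(q_0)=y-32<-13$. So $q_0$ returns to its first action, which it keeps while $y<32$. By Lemma \ref{lem:chain}, the clock is in position $t-1$ at times $t\geq2$. Thus $w(q_D)<-12$ at times $1,\ldots,D+1$, and $A$ continues to hold. At time $D+2$ the clock is open and $w(q_D)=0$, so $A$ chooses to approach.

Since $b$ is constant, induction on height shows that the decoder has its settled values from time $D$ onward. By (\ref{eq:hold}), at time $D+2$ the first action of $c_i$ exceeds the second by exactly
\[
\tfrac12\big(W(E_i^+)-W(E_i^-)\big).
\]
So $c_i$ chooses its first action if and only if bit $i$ of $j'$ is one.

\emph{Time $D+3$.} While $A$ approaches, (\ref{eq:circuit}) gives $y=8+2\eta a\in[8,8.2]$. By (\ref{eq:comp}), the first action of $c_i$ is then worth between $-3$ and $-1$, and the second is worth less than $-5$. By Lemma \ref{lem:chain}, the lines of the one bits of $j'$ stay open and the other lines move to position $1$. Every $g_{i,0}$ returns to its first action, and keeps it for the rest of the round. Every switch chooses to be off. Since $w(s_i)\leq0$ for all $i$, hold and loop are both worth at most $0<\eta a$, and $A$ continues to approach.

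\emph{Times $D+4$ and $D+5$.} Now $w(g_{i,T+2})$ is $0$ for a one bit of $j'$ and less than $-4$ for a zero bit. So exactly the switches of the one bits choose to be on. At time $D+4$ all switches are still off, the loop is worth $0$, and $A$ continues to approach. At time $D+5$ the loop is worth $40\eta j'>\eta a$, and $A$ chooses it.

At time $T=D+6$, side $A$ therefore displays $j'$, and its zero-bit lines are in position $3$.
\end{proof}

\subsection{Design of the Decoders}
\label{sec:decoders}

A \emph{program} has one input $j$ and a list of operations. Each operation takes the absolute value of an earlier result, or forms an affine combination of earlier results with dyadic rational coefficients. The depth is the length of the longest chain of operations. The program \emph{outputs $j'$ at $j$} if $n$ marked results are positive for the one bits of $j'$ and negative for the zero bits.

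\begin{lemma}
\label{lem:decoder}
A program with $S\geq1$ operations and depth at most $D-1$ yields a decoder of depth $D$ with the same outputs. The decoder has $O(S)$ states with at most two actions each. For rational $\gamma$, it can be constructed in time polynomial in $D$ and the encoding lengths of $\gamma$ and the program.
\end{lemma}

\begin{proof}
We represent a result $f$ by two states $(F^+,F^-)$ whose settled values differ by $\kappa f(j)$, where $\kappa>0$ does not depend on $j$. Fix $\omega\in(0,1)$. Two states with the single actions $B$ and $(1-\omega)B+\omega B'$ represent the input, with $\kappa=40\omega(1-\beta)$.

To represent $|f|$, use a state with the two actions $F^+\mid F^-$ and a state with the single action $\frac12F^++\frac12F^-$. Their settled values differ by $\kappa|f|/2$.

To represent $\alpha_0+\sum_r\alpha_rf_r$, first make each $\alpha_r$ with $r\neq0$ positive by exchanging $F_r^+$ and $F_r^-$ if needed. Define $\kappa$ by $1/\kappa=\sum_r\alpha_r/\kappa_r$, and use two states with the single actions
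\[
\kappa\alpha_0+\sum_r\frac{\kappa\alpha_r}{\kappa_r}F_r^+\quad\text{and}\quad\sum_r\frac{\kappa\alpha_r}{\kappa_r}F_r^-.
\]

All rewards are proportional to $\omega$, so a small power of $1/2$ meets the bound of $1/10$. The numbers $1/\kappa$ obey linear recursions with dyadic coefficients, so all data have polynomial length.
\end{proof}

\begin{lemma}
\label{lem:bits}
For an integer $0\leq\nu\leq J$ and a bit $i$, define
\[
f_0=(\nu+\tfrac12)2^{-i}-\tfrac12,\qquad f_l=|f_{l-1}|-2^{n-i-l}.
\]
Then $f_{n-i+1}\leq-2^{-n}$ if bit $i$ of $\nu$ is one, and $f_{n-i+1}\geq2^{-n}$ otherwise.
\end{lemma}

\begin{proof}
By induction, $|f_l|\leq2^{n-i-l}$. The first $n-i-1$ steps subtract even integers, so they preserve the distance to $2\mathbb{Z}$. For $|f|\leq2$ we have $\big||f|-1\big|-\frac12=\frac12-\operatorname{dist}(f,2\mathbb{Z})$. Hence $f_{n-i+1}=\frac12-\operatorname{dist}(f_0,2\mathbb{Z})$. Finally, $f_0$ is within $\frac12-2^{-i-1}$ of $\lfloor\nu/2^i\rfloor$, and the parity of this integer is bit $i$ of $\nu$.
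\end{proof}

\subsection{Lower Bounds}

We are ready to prove the main result.

\begin{theorem}
\label{thm:lower}
There are constants $c>0$ and $\gamma_0<1$ such that the following holds for every $\gamma\in[\gamma_0,1)$. There is a $(2,k)$-reset problem with discount factor $\gamma$, $O(\log^2\Lambda)$ states, at most three actions per state, and $k=O(\log\Lambda)$. From a suitable initial policy, and however ties are broken, each of the first $\lfloor c\Lambda\rfloor$ policies of Howard's algorithm achieves less than half of the optimal value at both reset states and is not $1$-optimal. The same holds with $k=40$ if $O(\Lambda)$ states are allowed.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:bits} to $\nu=j+1$, separately for each bit, and reverse the sign in the last operation. Lemma \ref{lem:decoder} gives a decoder with $O(n^2)$ states and $D=2n+4$ that outputs $j+1$ at each $1\leq j<J$. The circuit has $O(n^2)$ states. Transitions between its inner states lower the height by exactly one. So Lemma \ref{lem:circuit} needs chains of waiting states only for the exits and for the $O(n)$ successors of $A$ and $B$. The resulting problem has $O(n^2)$ states and $k=2h=O(n)$.

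Choose the largest $n$ satisfying (\ref{eq:gamma}). Then $n=O(\log\Lambda)$ and $\Lambda=O(T2^n)$. Start from a policy of type $(1,2)$. By Proposition \ref{prop:round}, the algorithm visits the types $(j-1,j)$ for $j=2,\ldots,J$, with $T$ iterations between them. One reset state therefore has optimal value at least $40J$, measured before rewards are divided by $32$. By holding, the other can obtain at least $\beta(40J-16)\geq U-57$.

During the rounds with $j\leq2^{n-1}-1$, both values are at most $U/2-40$. This is less than half of the optimum, and the gap exceeds $32$. These rounds contain $T(2^{n-1}-2)=\Omega(\Lambda)$ policies.

For the last claim, note that for integers $j$ and $\nu$,
\[
\mathbf{1}[j=\nu]=\tfrac12|j-\nu-1|-|j-\nu|+\tfrac12|j-\nu+1|.
\]
So a program of depth $3$ with $O(2^n)$ operations outputs $j+1$ at each $1\leq j<J$. Repeat the argument with $D=4$. Then $T=10$, $k=40$, and there are $O(2^n)=O(\Lambda)$ states.
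\end{proof}

\begin{corollary}
There are problems with two reset states, $O(n^2)$ states, and encoding length polynomial in $n$ on which Howard's algorithm takes $\Omega(n2^n)$ iterations. For any fixed $\delta>0$, its iteration count on problems with two reset states has no bound of the form $m^{O(1)}\Lambda^{1-\delta}$.
\end{corollary}

\begin{proof}
Take equality in (\ref{eq:gamma}) in the first construction. The data are then rational of polynomial length, and $m=O(\log^2\Lambda)$.
\end{proof}

On these instances the upper bound of \cite{scherrer} is $O(\Lambda\log^3\Lambda)$, so it is tight up to logarithmic factors. Since Proposition \ref{prop:round} allows any decoder, the two reset states can also carry out a general computation.

\begin{theorem}
\label{thm:pspace}
Fix a tie-breaking rule computable in polynomial time. Given a rational problem with two reset states, an initial policy, and an action, it is PSPACE-complete to decide whether Howard's algorithm ever uses that action.
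\end{theorem}

\begin{proof}
The algorithm runs in polynomial space, which gives membership. For hardness, take a halting polynomial-space machine and an input, and regard halting configurations as fixed points. Divide an $n$-bit integer into a step counter in the highest bits, a configuration, and a flag in bit $0$. Make the counter long enough to run for at least two steps after the machine halts. This is possible with $n$ polynomial in the input length.

If the counter of $j$ is full, let $\varphi(j)=J$. Otherwise, let $\varphi$ increment the counter and advance the configuration, setting the flag to zero exactly when the new configuration accepts. Then $\varphi(j)>j$ for $j<J$, and $\varphi(J)=J$. Moreover, $\varphi$ has a Boolean circuit of polynomial size.

A program can evaluate this Boolean circuit. It recovers the bits of $j$ exactly from Lemma \ref{lem:bits}, because
\[
\operatorname{sign}(f)=2^{n-1}\big(|f+2^{-n}|-|f-2^{-n}|\big)
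\]
when $|f|\geq2^{-n}$. It computes negation as $1-f$ and conjunction as $(f+f'-|f-f'|)/2$, and it subtracts $1/2$ from each output bit. Lemmas \ref{lem:decoder} and \ref{lem:circuit}, with equality in (\ref{eq:gamma}), now give a reset problem in polynomial time.

Let $j_0$ consist of counter $1$, the initial configuration, and flag $1$. Start from type $(1,j_0)$. By Proposition \ref{prop:round}, the sides take turns displaying the iterates of $\varphi$ until the type is $(J,J)$. From then on, Lemma \ref{lem:leader} applies to both sides and all lines stay open. So line $0$ of a side uses its bypasses exactly when that side receives an iterate with flag zero. If the machine accepts, two consecutive iterates have flag zero, and otherwise none does. Thus the bypass of $g_{0,1}$ on side $A$ is used if and only if the machine accepts.
\end{proof}

\section{Policy Iteration with Backward Sweeps}
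\label{sec:sweep}

The lower bound relies on actions that stay out of date for many iterations. In this section, we bring all actions up to date before each evaluation, and we bound the number of iterations that result.

\subsection{Design of the Algorithm}

For $v\in\mathbb{R}^Z$, set $V(z,v)=v(z)$ on $Z$. The other states form an acyclic graph, so one backward sweep computes
\begin{equation}
\label{eq:sweep}
V(x,v)=\max_u\Big\{r(x,u)+\gamma\sum_{x'}P(x'|x,u)V(x',v)\Big\}
\end{equation}
for all $x\notin Z$. Let $\Upsilon(v)\in\mathbb{R}^Z$ be the right side of (\ref{eq:sweep}) evaluated at the reset states. For $d=1$, this is the recursion used by BiDS \cite{mintz}. The map $\Upsilon$ is a $\gamma$-contraction in the maximum norm. Its fixed point $v^*$ is the restriction of $V^*$ to $Z$.

Define $\Upsilon_\pi$ in the same way, with the actions fixed by $\pi$. Then $\Upsilon_\pi\leq\Upsilon$. The map $\Upsilon_\pi$ is affine, and its matrix $M_\pi$ is nonnegative with row sums at most $\gamma$. Its fixed point is the restriction of $V^\pi$ to $Z$.

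Starting from any policy $\pi_0$, \emph{sweep policy iteration} repeats two steps:
\begin{enumerate}
\item Solve the $d$ linear equations $v_t=\Upsilon_{\pi_t}(v_t)$.
\item Sweep with $v=v_t$, and let $\pi_{t+1}$ use a maximizing action at every state.
\end{enumerate}

\subsection{Convergence of the Algorithm}

Let $\rho_t=\Upsilon(v_t)-v_t$ be the residual, and let $G_t=(I-M_{\pi_{t+1}})^{-1}$. Then $G_t\geq I$ entrywise, and its row sums are at most $\Lambda$. The key observation is that an early residual limits the progress made by every later policy.

\begin{lemma}
\label{lem:key}
We have $v_{t+1}-v_t=G_t\rho_t\geq\rho_t\geq0$. For every $s\leq t$, we also have $v_{t+1}-v_s\leq G_t\rho_s$.
\end{lemma}

\begin{proof}
First, $\rho_t\geq\Upsilon_{\pi_t}(v_t)-v_t=0$. Next, for any $v$,
\[
v_{t+1}-v=G_t\big(\Upsilon_{\pi_{t+1}}(v)-v\big)\leq G_t\big(\Upsilon(v)-v\big),
\]
with equality at $v=v_t$. Take $v=v_t$ and $v=v_s$.
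\end{proof}

\begin{theorem}
\label{thm:sweep}
Let $\epsilon\in(0,1]$ and $L=\lceil\log_2(3d\Lambda^3/\epsilon)\rceil$. On every $(d,k)$-reset problem, the policy $\pi_{t+1}$ of sweep policy iteration is $\epsilon$-optimal for all $t\geq384(2L+1)^d$.
\end{theorem}

\begin{proof}
Call $t$ \emph{active} if $\|\rho_t\|_\infty>\epsilon/\Lambda$. If $t$ is not active, then $v_t\geq v^*-\epsilon$ by contraction. This inequality persists because $v_t$ is nondecreasing. Whenever it holds, $v_{t+1}\geq v_t$ gives
\[
V^{\pi_{t+1}}(x)\geq V(x,v_t)\geq V^*(x)-\epsilon.
\]
So it suffices to show that at most $384(2L+1)^d$ indices are active.

For every $t$, put
\[
\sigma_t=\|v_{t+1}-v_t\|_1,\qquad\tilde\rho_t=\rho_t+\frac{\epsilon}{d\Lambda^2}\mathbf{1}.
\]
Values lie in $[-\Lambda,\Lambda]$. By Lemma \ref{lem:key}, the entries of $\tilde\rho_t$ lie in $[\epsilon/(d\Lambda^2),3\Lambda]$, and $\sigma_t\in[\epsilon/\Lambda,2d\Lambda]$ for active $t$. In both intervals the ratio of the endpoints is at most $2^L$. For active $t$ we also have
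\begin{equation}
\label{eq:floor}
\|G_t\tilde\rho_t\|_1\leq\sigma_t+\epsilon/\Lambda\leq2\sigma_t.
\end{equation}

Fix $z_0\in Z$ and let $R_t=\tilde\rho_t(z_0)$. Sort the active indices into classes according to the integers $\lfloor\log_2(\tilde\rho_t(z)/R_t)\rfloor$ for $z\neq z_0$. There are at most $(2L+1)^{d-1}$ classes. If $s<t$ lie in one class, then $\rho_s\leq2(R_s/R_t)\tilde\rho_t$. All increments of $v_t$ are nonnegative, so Lemma \ref{lem:key} and (\ref{eq:floor}) give
\[
\sigma_s+\cdots+\sigma_t=\|v_{t+1}-v_s\|_1\leq4\sigma_tR_s/R_t.
\]
In terms of the potential $\Phi_t=R_t^2/\sigma_t$, this says that
\begin{equation}
\label{eq:potential}
\frac{\Phi_t}{\Phi_s}\leq\frac{16\,\sigma_s\sigma_t}{(\sigma_s+\cdots+\sigma_t)^2}\leq4.
\end{equation}

Consider $257$ consecutive members of a class, running from $s$ to $t$. Let $e$ be the member with the smallest $\sigma_e$. One of the ranges $[s,e]$ and $[e,t]$ contains at least $129$ members. By (\ref{eq:potential}), the potential is multiplied by at most $16/129$ over that range, and by at most $4$ over the other. Hence $\Phi_t<\Phi_s/2$.

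Over the active indices, the potential varies by a factor of at most $2^{3L}$. So each class has at most $256(3L+1)\leq384(2L+1)$ members, which proves the bound.
\end{proof}

\begin{corollary}
For fixed $d$, sweep policy iteration finds an optimal policy of a rational $(d,k)$-reset problem in polynomial time. Also, the bound of Theorem \ref{thm:sweep} holds for Howard's algorithm on any problem with $d$ states in all, regardless of the number of actions.
\end{corollary}

\begin{proof}
By Cramer's rule, policy values are rationals of polynomial length. So every $\epsilon$-optimal policy is optimal for some $\epsilon$ with $\log(1/\epsilon)$ polynomial in the input length. Then $L$ is polynomial, and so is the cost of each iteration. For the second claim, take $Z=X$ and $k=1$, in which case the two algorithms coincide.
\end{proof}

On the instances of Theorem \ref{thm:lower}, sweeping thus reduces the number of iterations needed for a $1$-optimal policy from $\Omega(\Lambda)$ to $O(\log^2\Lambda)$. The proof of Theorem \ref{thm:sweep} does not use the finiteness of $X$. It also applies to continuous models such as that of \cite{mintz}, provided rewards lie in $[-1,1]$ and the maxima in (\ref{eq:sweep}) are attained by measurable policies.

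\section{Conclusion}

We have studied how resets affect the dependence of policy iteration on the discount factor. Howard's algorithm is strongly polynomial with one reset state. With two, it can need a number of iterations proportional to the effective horizon on a problem of polylogarithmic size, and predicting its choices is PSPACE-complete. Replacing its improvement step by a backward sweep gives a polylogarithmic bound for every fixed number of reset states. We leave open whether the exponent $d$ in that bound is necessary, or whether $C(d)L^{O(1)}$ iterations suffice for some function $C$.

\end{document}
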